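# Convexity and Data-Processing Properties of Sinkhorn Divergences and of Their Gaussian Smoothed Sliced Versions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothed sliced divergences compare distributions through noisy one-dimensional projections, where the noise protects the data. More noise should bring two distributions closer. For the Sinkhorn divergence, this was conjectured by Rakotomamonjy, Alaya, Berar and Gasso. The usual proof of such an inequality relies on joint convexity, which Sinkhorn divergences are known to lack in general. We prove that the Sinkhorn divergence is jointly convex, at every regularization level, whenever the cost is an effective resistance metric. This includes all tree metrics and the costs $|x-y|^p$, $p\le1$, on the line. For the cost $|x-y|$, we also prove a data-processing inequality under every random monotone 1-Lipschitz map. We then settle the conjecture: in every dimension, the smoothed sliced Sinkhorn divergence is monotone in the noise level if and only if $p\le1$. For $1<p\le2$, smoothing can increase it by an arbitrarily large factor. The same failure occurs at $p=1$, in dimension at least two, if slicing is omitted.

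## 1 Introduction

The Sinkhorn divergence is the debiased form of entropic optimal transport [4, 10]. It interpolates between a Wasserstein cost and a squared maximum mean discrepancy (MMD) [8], and it is a standard loss for comparing distributions.

When the data are sensitive, distributions can be compared through random projections perturbed by Gaussian noise [15]. Rakotomamonjy, Alaya, Berar and Gasso [16] studied this construction for a general base divergence. Their analysis of the noise level assumes that the base divergence does not increase under smoothing. This is known for Wasserstein distances [13]. They conjectured it for the Sinkhorn divergence and for MMD, and the conjecture is repeated in [1].

For Wasserstein costs and translation-invariant MMDs, the inequality follows from *joint convexity*, since adding noise amounts to mixing translations. The Sinkhorn divergence is a difference of transport costs, so its convexity is harder to determine. Feydy et al. [8] proved that it is nonnegative and convex in each argument separately when the Gibbs kernel is positive definite. Lavenant et al. [12] showed that it is not jointly convex for the squared Euclidean cost. These are the closest earlier results. We know of no earlier joint convexity theorem at a finite, positive regularization level.

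In this work, we prove such a theorem. It applies whenever the Gibbs kernel is a Green function, and hence, at every regularization level, to every effective resistance cost. We also show that the triangle inequality decides joint convexity at small regularization, apart from equality cases. On the line we obtain a data-processing inequality, which covers clipping and shrinkage as well as additive noise. Finally, we determine the exponents for which the conjecture holds. In the range $p\ge1$ considered in [16], it holds exactly at $p=1$, and there it depends on slicing.

Section 2 fixes the notation. Section 3.1 treats convexity, Section 3.2 data processing, and Section 3.3 the noise level. Applications are given in Section 4 and limitations in Section 5. The longer proofs are in the appendix.

## 2 Preliminaries

**Notations.** Let $\mathcal X$ be a Polish space, and let $c\ge0$ be a continuous symmetric cost that vanishes exactly on the diagonal. When $c$ is a metric, $\mathcal P_c(\mathcal X)$ denotes the probability measures with a finite first moment, and $W_c$ the associated Wasserstein distance. The set $\mathcal P_p(\mathbb R^d)$ consists of the probability measures with a finite $p$-th moment.

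We write $\mathcal N_\sigma=\mathcal N(0,\sigma^2)$, with $\mathcal N_0=\delta_0$. The uniform law on $\mathbb S^{d-1}$ is $u_d$, and $\mathcal R_{\mathbf u}\mu$ is the image of $\mu$ under $x\mapsto\langle\mathbf u,x\rangle$. Inequalities, quotients and scalar functions of vectors are understood coordinatewise.

**Sinkhorn Divergence.** For $\lambda>0$, set
$$\mathrm{OT}(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\lambda\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),$$
where $\Pi(\mu,\nu)$ is the set of couplings. The *Gibbs kernel* is $k=e^{-c/\lambda}$, and the Sinkhorn divergence is
$$S_{c,\lambda}(\mu,\nu)=\mathrm{OT}(\mu,\nu)-\tfrac12\mathrm{OT}(\mu,\mu)-\tfrac12\mathrm{OT}(\nu,\nu).$$
We write $S_{p,\lambda}$ when $c=\|x-y\|^p$, and simply $S$ when the parameters are clear.

**Gaussian Smoothed Sliced Sinkhorn Divergence.** Fix an outer power $q\ge1$. The choice in [16] is $q=p$.

**Definition 1.** For $\mu,\nu\in\mathcal P_p(\mathbb R^d)$ and $\sigma\ge0$,
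$$G_\sigma\mathrm{SKD}_{p,\lambda}(\mu,\nu)=\int_{\mathbb S^{d-1}}\big|S_{p,\lambda}(\mathcal R_{\mathbf u}\mu*\mathcal N_\sigma,\ \mathcal R_{\mathbf u}\nu*\mathcal N_\sigma)\big|^q\,du_d(\mathbf u).$$

For $p\le2$, the Gibbs kernel is positive definite and $S_{p,\lambda}\ge0$, so the absolute value has no effect.

**Green Matrices and Resistance Metrics.** A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. We call its inverse a *Green matrix*. A finite connected weighted graph with Laplacian $\Delta$ has the effective resistance
$$c(i,j)=\sup_{\varphi\text{ nonconstant}}\frac{(\varphi_i-\varphi_j)^2}{\langle\varphi,\Delta\varphi\rangle}.$$

**Definition 2** (see [11])**.** A metric is a *resistance metric* if every finite subset embeds isometrically in such a graph, equipped with its effective resistance.

## 3 Theoretical Properties

### 3.1 Convexity

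We call $S$ jointly convex if, for all $t\in[0,1]$,
$$S\big((1-t)\mu_0+t\mu_1,\ (1-t)\nu_0+t\nu_1\big)\le(1-t)S(\mu_0,\nu_0)+tS(\mu_1,\nu_1).$$

**Theorem 1.** The following properties hold.

1. If $\mathcal X$ is finite and the Gibbs kernel is a Green matrix, then $S_{c,\lambda}$ is jointly convex.
2. If $(\mathcal X,c)$ is a complete separable resistance metric space, then $S_{c,\lambda}$ is jointly convex on $\mathcal P_c(\mathcal X)\times\mathcal P_c(\mathcal X)$ for every $\lambda>0$.
3. Tree metrics are resistance metrics. So is $|x-y|^p$ on $\mathbb R$ for $0<p\le1$.

The proof works with the inverse of the Gibbs kernel. It splits $S$ into a Jensen gap and a transport term, in formula (6). Both terms are jointly convex for the same reason: if $f_\mu$ is the potential of the self-transport problem, then $\mu\mapsto e^{-2f_\mu(x)/\lambda}$ is concave at every point $x$.

The next result shows that a metric assumption is unavoidable.

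**Proposition 1.** Let $\mathcal X$ be finite.

1. If $c(x,z)<c(x,y)+c(y,z)$ for all distinct $x,y,z$, then $S_{c,\lambda}$ is jointly convex for all sufficiently small $\lambda$.
2. If $c(x,z)>c(x,y)+c(y,z)$ for some $x,y,z$, then joint convexity fails for all sufficiently small $\lambda$.

In particular, on any space, joint convexity for every $\lambda$ forces $c$ to be a metric.

### 3.2 Data processing

For a random map $T:\mathbb R\to\mathbb R$, let $T\mu$ be the law of $T(X)$, where $X\sim\mu$ is independent of $T$.

**Theorem 2.** Suppose that $T$ is almost surely monotone and 1-Lipschitz, and that $\mathbf E|T(0)|<\infty$. Then, for all $\lambda>0$ and $\mu,\nu\in\mathcal P_1(\mathbb R)$,
$$S_{1,\lambda}(T\mu,T\nu)\le S_{1,\lambda}(\mu,\nu).$$

Theorem 1 reduces the statement to deterministic maps. These need a separate argument, because a contraction lowers all three terms of $S$. We show that, across any cut of the line, the entropic plan from $\mu$ to $\nu$ carries at least the average of the masses carried by the two self-transport plans.

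### 3.3 Noise-level dependencies

**Order relation.** We can now answer the conjecture of [16].

**Theorem 3.** Fix $d\ge1$, $\lambda>0$ and $p>0$. The map $\sigma\mapsto G_\sigma\mathrm{SKD}_{p,\lambda}(\mu,\nu)$ is nonincreasing for all $\mu,\nu\in\mathcal P_p(\mathbb R^d)$ if and only if $p\le1$. More precisely:

1. If $p\le1$, then for $\mu',\nu'\in\mathcal P_p(\mathbb R)$ and $0\le\sigma_1\le\sigma_2$,
$$S_{p,\lambda}(\mu'*\mathcal N_{\sigma_2},\nu'*\mathcal N_{\sigma_2})\le S_{p,\lambda}(\mu'*\mathcal N_{\sigma_1},\nu'*\mathcal N_{\sigma_1}).$$
2. Suppose that $1<p<2$ and $\sigma>0$, or that $p=2$ and $0<\sigma^2<3\lambda/16$. For every $M$, there are $\mu,\nu$ supported on three points such that
$$G_\sigma\mathrm{SKD}_{p,\lambda}(\mu,\nu)>M\,G_0\mathrm{SKD}_{p,\lambda}(\mu,\nu).$$
3. If $p>2$ and $\sigma>0$, then $G_\sigma\mathrm{SKD}_{p,\lambda}(\delta_0,\delta_x)>G_0\mathrm{SKD}_{p,\lambda}(\delta_0,\delta_x)$ whenever $\|x\|$ is large enough.

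*Proof of item 1.* By Theorem 1, $S_{p,\lambda}$ is jointly convex. It is also invariant under a common translation of its arguments. Hence convolution with a finitely supported law cannot increase it. By Lemma 1 in Appendix A, the same holds for any law in $\mathcal P_p(\mathbb R)$. Apply this to the Gaussian law of variance $\sigma_2^2-\sigma_1^2$. Integrating over directions gives the sliced statement. ∎

Items 2 and 3 are proved in Appendix B.4. The idea behind item 2 is the following. Entropic transport assigns a point lying between two distant clusters to those clusters in definite proportions. Moving a small mass to that point, in exactly those proportions, costs almost nothing. Noise changes the proportions, and the resulting imbalance is much more expensive.

**Role of slicing.** The positive answer at $p=1$ is specific to one-dimensional projections.

**Theorem 4.** Let $d\ge2$, $\lambda>0$, $\sigma>0$ and $\gamma=\mathcal N(0,\sigma^2I_d)$. For every $M$, there are finitely supported $\mu,\nu$ on $\mathbb R^d$ such that
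$$S_{1,\lambda}(\mu*\gamma,\nu*\gamma)>M\,S_{1,\lambda}(\mu,\nu).$$

**Corollary 1.** For $p\ge1$ and $\lambda>0$, the divergence $S_{p,\lambda}$ is jointly convex on $\mathcal P_p(\mathbb R^d)\times\mathcal P_p(\mathbb R^d)$ if and only if $d=p=1$.

*Proof.* Sufficiency is Theorem 1. Conversely, joint convexity implies monotonicity under convolution, as in the preceding proof. For $p>1$, restricting to a line contradicts Theorem 3. For $p=1$ and $d\ge2$, it contradicts Theorem 4. ∎

**Remark 1.** The MMD part of the conjecture is elementary. An MMD with a translation-invariant kernel is a translation-invariant seminorm of $\mu-\nu$, so convolution cannot increase it. For arbitrary kernels the statement is false. For example, take the kernel $f(x)f(y)$, where $f(0)=f(1)$ but $(f*\mathcal N_\sigma)(0)\ne(f*\mathcal N_\sigma)(1)$, and compare $\delta_0$ with $\delta_1$.

## 4 Applications

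**Privacy mechanisms.** Clipping to an interval, shrinking towards a point and adding independent integrable noise all satisfy the assumptions of Theorem 2. Applying any sequence of these operations to the projections cannot increase the sliced Sinkhorn divergence with $p=1$.

**Dilution.** Suppose that each record is kept with probability $t$ and is otherwise replaced by a draw from a public law $\xi$. For every resistance cost, Theorem 1 gives
$$S\big(t\mu+(1-t)\xi,\ t\nu+(1-t)\xi\big)\le t\,S(\mu,\nu).$$

**Mini-batch bias.** Let $\hat\mu_n,\hat\nu_n$ be empirical measures of i.i.d. samples. For every resistance cost, $\mathbf E\,S(\hat\mu_n,\hat\nu_n)$ is nonincreasing in $n$ and converges to $S(\mu,\nu)$. Indeed, $(\hat\mu_{n+1},\hat\nu_{n+1})$ is the average of its $n+1$ leave-one-out pairs, so Theorem 1 gives monotonicity. Lemma 1 gives the limit.

## 5 Conclusion

Sinkhorn divergences with resistance costs are jointly convex, and on the line the cost $|x-y|$ yields a data-processing inequality. The Gaussian smoothed sliced Sinkhorn divergence is monotone in the noise level exactly when $p\le1$.

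Three questions remain open. The costs that give joint convexity for every $\lambda$ include the resistance metrics and form a proper subclass of the metrics, but we have not identified this class. We have not treated the unsliced case $p<1$, $d\ge2$. Finally, for $p=2$ and $\sigma^2\ge3\lambda/16$, we do not know whether smoothing can increase the divergence by an unbounded factor.

## A Additional definitions and tools

Since $S_{c,\lambda}=\lambda S_{c/\lambda,1}$, we take $\lambda=1$ unless stated otherwise. For power costs, this amounts to a dilation that replaces $\sigma$ by $\sigma\lambda^{-1/p}$. We write
$$k\alpha(x)=\int k(x,y)\,d\alpha(y),\qquad\langle\alpha,\beta\rangle_k=\int k\alpha\,d\beta.$$

### A.1 Potentials and stability

We use the following standard facts [14]. Suppose that $c\in L^1(\mu\otimes\nu)$. For all $f\in L^1(\mu)$ and $g\in L^1(\nu)$,
$$\mathrm{OT}(\mu,\nu)\ge\int f\,d\mu+\int g\,d\nu+1-\langle e^f\mu,e^g\nu\rangle_k.\tag{1}$$
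Equality holds exactly when $e^{f(x)+g(y)}k(x,y)\,d\mu(x)\,d\nu(y)$ is a coupling of $\mu$ and $\nu$. Such a pair exists, it is unique up to opposite constants, and its coupling is optimal.

When both marginals equal $\xi$, we may take $f=g$. The *scaling measure* $\alpha_\xi=e^f\xi$ is then unique, and it satisfies
$$(k\alpha_\xi)\,\alpha_\xi=\xi,\qquad\langle\alpha_\xi,\alpha_\xi\rangle_k=1,\qquad\tfrac12\mathrm{OT}(\xi,\xi)=-\int\log k\alpha_\xi\,d\xi.$$

**Lemma 1** ([7])**.** If $c$ is a metric, then
$$|\mathrm{OT}(\mu,\nu)-\mathrm{OT}(\mu',\nu')|\le W_c(\mu,\mu')+W_c(\nu,\nu').$$
If $c=\|x-y\|^p$ with $p\ge1$, then $\mathrm{OT}$ is continuous for the $p$-Wasserstein distance.

*Proof.* Let $(X,Y)$ be optimal for $(\mu,\nu)$. Draw $X'$ given $X$ and $Y'$ given $Y$, conditionally independently, using optimal Wasserstein couplings. The mutual information of $(X',Y')$ is at most that of $(X,Y)$. The change in cost is bounded by the triangle inequality, or by Minkowski's inequality. Then exchange the roles of the two pairs. ∎

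### A.2 Two estimates for a pair of clusters

All counterexamples with unbounded ratios rely on the next two lemmas.

**Lemma 2.** Let $\mu=m_1\delta_{x_1}+m_2\delta_{x_2}$ have scaling measure $s_1\delta_{x_1}+s_2\delta_{x_2}$, and put $\eta=k(x_1,x_2)$. Let $\zeta$ be uniform on $N$ further points $y_1,\dots,y_N$. Set
$$a_j=s_1k(x_1,y_j)+s_2k(x_2,y_j),\qquad w_*=\frac1N\sum_j\frac{s_1k(x_1,y_j)}{a_j}.$$
Let $w\in[0,1]$ and $\varepsilon>0$ satisfy
$$\varepsilon w\le s_1^2,\qquad\varepsilon(1-w_*)\le s_2^2,\qquad\varepsilon|w-w_*|\le\eta s_1s_2.$$
Then, for $\nu=\mu+\varepsilon(\zeta-w\delta_{x_1}-(1-w)\delta_{x_2})$ and with the convention $0/0=0$,
$$S(\mu,\nu)\le\varepsilon^2\Big[\frac{w^2}{s_1^2}+\frac{(1-w_*)^2}{s_2^2}+\frac{(w-w_*)^2}{\eta s_1s_2}+\frac1{2N^2}\sum_{j,l}\frac{k(y_j,y_l)}{a_ja_l}\Big].$$

*Proof.* Put $\alpha=\alpha_\mu$, $\beta=\alpha+\sum_j\frac{\varepsilon}{Na_j}\delta_{y_j}$ and $Q=k\cdot(\alpha\otimes\beta)$. Define $\pi$ by changing three entries of $Q$:

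- subtract $\varepsilon w$ at $(x_1,x_1)$;
- subtract $\varepsilon(1-w_*)$ at $(x_2,x_2)$;
- add $\varepsilon(w-w_*)$ at $(x_1,x_2)$.

The assumptions give $\pi\ge0$. Since $s_i^2+\eta s_1s_2=m_i$, its marginals are $\mu$ and $\nu$.

Bound $\mathrm{OT}(\mu,\nu)$ from above using $\pi$. Bound the two self terms from below using (1), with the potentials $\log(\alpha/\mu)$ and $\log(\beta/\nu)$ respectively. This gives
$$S(\mu,\nu)\le\sum\Big(\pi\log\frac\pi Q-\pi+Q\Big)+\tfrac12\langle\alpha-\beta,\alpha-\beta\rangle_k.$$
The inequality $t\log t-t+1\le(t-1)^2$ finishes the proof. ∎

**Lemma 3.** Assume that $\mathcal X$ is finite and $k$ is positive definite, or that $c=\|x-y\|^p$ with $1\le p\le2$ and all probability measures below have a finite $p$-th moment. Let $\mu=m_1\mu_1+m_2\mu_2$ be a mixture with $m_1,m_2>0$, where $\mu_i$ has a finite scaling measure $\alpha_i$. Set
$$A_i=k\alpha_i,\qquad W=\frac{\sqrt{m_1}A_1}{\sqrt{m_1}A_1+\sqrt{m_2}A_2},\qquad\chi=\sqrt{m_1m_2}\,\langle\alpha_1,\alpha_2\rangle_k.$$
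Let $\zeta$ be a probability measure and $w\in[0,1]$. Suppose that
$$\nu=(m_1-\varepsilon w)\mu_1+(m_2-\varepsilon(1-w))\mu_2+\varepsilon\zeta$$
has nonnegative coefficients. If $g=\int W\,d\zeta-w$ lies in $[0,\frac12]$, then
$$S(\mu,\nu)\ge\varepsilon g^2-5\chi.$$

*Proof.* For $t\in[0,1]$, let $\theta_t=e^{-t}\sqrt{m_1}\alpha_1+\sqrt{m_2}\alpha_2$. Then $\langle\theta_0,\theta_0\rangle_k=1+2\chi$. For $\xi\in\{\mu,\nu\}$, the Jensen and Cauchy–Schwarz inequalities give
$$\tfrac12\mathrm{OT}(\xi,\xi)+\int\log k\theta_0\,d\xi=\int\log\frac{k\theta_0}{k\alpha_\xi}\,d\xi\le\log\langle\theta_0,\alpha_\xi\rangle_k\le\chi.\tag{2}$$
Put $\Lambda=-\sum_im_i\int\log(\sqrt{m_i}A_i)\,d\mu_i$. Since $k\theta_0\ge\sqrt{m_i}A_i$, inequality (2) implies $\frac12\mathrm{OT}(\mu,\mu)\le\Lambda+\chi$.

Now use (1) with the potentials $\log(d\theta_t/d\mu)$ and $-\log k\theta_t$. The log-sum inequality gives $\int\log(d\theta_t/d\mu)\,d\mu\ge\Lambda-tm_1$. Combining these bounds with (2) for $\xi=\nu$,
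$$S(\mu,\nu)\ge-tm_1-\int\log(1-W+e^{-t}W)\,d\nu-2\chi.$$
Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to a centered Bernoulli variable multiplied by $-t$. This yields
$$\log(1-W+e^{-t}W)\le-tW+t^2W(1-W).$$
Since $\mu_i/A_i=\alpha_i$, both $m_1\int(1-W)\,d\mu_1$ and $m_2\int W\,d\mu_2$ are at most $\chi$. Therefore
$$\int W\,d\nu\ge m_1+\varepsilon g-\chi,\qquad\int W(1-W)\,d\nu\le\frac\varepsilon4+2\chi.$$
It follows that $S(\mu,\nu)\ge t\varepsilon g-t^2\varepsilon/4-5\chi$. Take $t=2g$. ∎

## B Proofs

### B.1 Proof of Theorem 1

For a Stieltjes matrix $M$ and vectors $\rho,m>0$, define
$$F^M_i(\rho)=\sum_jM_{ij}\sqrt{\rho_i\rho_j},\qquad E_M(m)=\max_{\rho>0}\Big\{\sum_im_i(1+\log\rho_i)-\langle\sqrt\rho,M\sqrt\rho\rangle\Big\}.$$
Each $F^M_i$ is convex, because the geometric mean is concave. This is the classical convexity of the Donsker–Varadhan functional [6]. The function being maximized is therefore strictly concave. It tends to $-\infty$ at the boundary and at infinity. Its unique maximizer $\rho^M(m)$ is characterized by $F^M(\rho)=m$, and
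$$E_M(m)=\langle m,\log\rho^M(m)\rangle.$$

**Lemma 4.** The following properties hold.

(a) If $F^M(\rho)\le F^M(\rho')$ and $F^M(\rho')>0$, then $\rho\le\rho'$.

(b) For all $i,j$, the function $m\mapsto\sqrt{\rho^M_i(m)\rho^M_j(m)}$ is concave.

(c) The maximizer is smooth in $(M,m)$, and $(m,z)\mapsto\langle z,\nabla^2E_M(m)z\rangle$ is jointly convex.

*Proof.* (a) Let $t=\max_j\rho_j/\rho_j'$, attained at $i$. The off-diagonal entries of $M$ are nonpositive, so
$$F_i^M(\rho')\ge F_i^M(\rho)\ge F_i^M(t\rho')=tF^M_i(\rho').$$
Hence $t\le1$.

(b) Let $\bar m$ be a convex combination of $m$ and $m'$. Let $\bar\rho$ be the same combination of $\rho^M(m)$ and $\rho^M(m')$. By convexity, $F^M(\bar\rho)\le\bar m=F^M(\rho^M(\bar m))$. Part (a) gives $\bar\rho\le\rho^M(\bar m)$, so each $\rho^M_i$ is concave. The geometric mean is concave and nondecreasing, which proves (b).

(c) Consider the Jacobian of $w\mapsto F^M(e^w)$ at $e^w=\rho=\rho^M(m)$. It is the symmetric matrix $B_m$ with quadratic form
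$$\langle\varphi,B_m\varphi\rangle=\sum_im_i\varphi_i^2+\frac12\sum_{i<j}|M_{ij}|\sqrt{\rho_i\rho_j}\,(\varphi_i-\varphi_j)^2.$$
This matrix is positive definite, so the implicit function theorem gives smoothness. The envelope formula gives $\nabla E_M(m)=1+\log\rho^M(m)$, and hence $\nabla^2E_M(m)=B_m^{-1}$. By (b), $\langle\varphi,B_m\varphi\rangle$ is concave in $m$. Thus
$$\langle z,B_m^{-1}z\rangle=\sup_\varphi\{2\langle z,\varphi\rangle-\langle\varphi,B_m\varphi\rangle\}$$
is a supremum of jointly convex functions. ∎

$\bullet$ *Green kernels.* Let $K$ be the Gibbs matrix and $L=K^{-1}$. By continuity, it suffices to consider $\mu,\nu>0$. Put $m=(\mu+\nu)/2$.

Write the optimal potentials as $-\log a$ and $-\log b$. The marginal conditions are $a=K(\nu/b)$ and $b=K(\mu/a)$. Equivalently,
$$a_i(Lb)_i=\mu_i,\qquad b_i(La)_i=\nu_i.\tag{3}$$
The optimal value is $\mathrm{OT}(\mu,\nu)=-\langle\mu,\log a\rangle-\langle\nu,\log b\rangle$. When $\mu=\nu$, system (3) is solved by $a=b=\sqrt{\rho^L(\mu)}$. Therefore
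$$\mathrm{OT}(\mu,\mu)=-E_L(\mu).\tag{4}$$

For a vector $h$, let $L^h_{ij}=L_{ij}\cosh(h_i-h_j)$, and define
$$\Phi(\rho,h)=\langle h,\mu-\nu\rangle-\langle m,\log\rho\rangle+\langle\sqrt\rho,L^h\sqrt\rho\rangle-1.$$
Since $L_{ij}\le0$ for $i\ne j$, this function is convex in $\rho$ and concave in $h$. Under the change of variables $a=\sqrt\rho\,e^{-h}$, $b=\sqrt\rho\,e^h$, it becomes
$$-\langle\mu,\log a\rangle-\langle\nu,\log b\rangle+\langle a,Lb\rangle-1.$$
The critical point equations of this expression are (3). The optimal potentials thus give a saddle point $(\rho^*,h^*)$ of $\Phi$, with value $\mathrm{OT}(\mu,\nu)$.

Let $H$ be the set of $h$ for which $L^h$ is positive definite. This set does not depend on $\mu$ or $\nu$. It contains $h^*$. Indeed, the symmetric matrix with entries $L^{h^*}_{ij}\sqrt{\rho_i^*\rho_j^*}$ has nonpositive off-diagonal entries and row sums $m_i>0$, so it is strictly diagonally dominant.

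For $h\in H$,
$$\langle h,\mu-\nu\rangle-E_{L^h}(m)=\min_\rho\Phi(\rho,h)\le\Phi(\rho^*,h)\le\mathrm{OT}(\mu,\nu),\tag{5}$$
with equality at $h=h^*$. Combining (4) and (5),
$$\begin{aligned}S(\mu,\nu)={}&\Big[\tfrac12E_L(\mu)+\tfrac12E_L(\nu)-E_L(m)\Big]\\&+\max_{h\in H}\Big\{\langle h,\mu-\nu\rangle-\big(E_{L^h}(m)-E_L(m)\big)\Big\}.\end{aligned}\tag{6}$$

With $z=(\mu-\nu)/2$, Taylor's formula writes the first bracket as
$$\frac12\int_{-1}^1(1-|t|)\,\langle z,\nabla^2E_L(m+tz)z\rangle\,dt.$$
This is jointly convex in $(\mu,\nu)$ by Lemma 4(c). The step from the Hessian to the Jensen gap is a vector version of the criterion of Burbea and Rao [2].

For the second term, fix $h\in H$. The matrices $M_t=(1-t)L+tL^h$ are Stieltjes for $t\in[0,1]$. The envelope formula gives
$$E_{L^h}(m)-E_L(m)=\int_0^1\sum_{i\ne j}|L_{ij}|\big(\cosh(h_i-h_j)-1\big)\sqrt{\rho_i^{M_t}(m)\rho_j^{M_t}(m)}\,dt.$$
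This is concave in $m$ by Lemma 4(b). The maximum in (6) is therefore taken over jointly convex functions, which proves item 1.

$\bullet$ *Resistance metrics.* We use Chen's theorem [3]: every positive integer entrywise power of an inverse M-matrix is an inverse M-matrix. For symmetric matrices, it says that these powers of a Green matrix are Green matrices. See [5] for related results on entrywise functions, including the exponential.

Let $c$ be the effective resistance of a finite graph with Laplacian $\Delta$. Fix a vertex $o$, and put
$$U_{ij}=\tfrac12\big(c(i,o)+c(j,o)-c(i,j)\big).$$
This is the Green function grounded at $o$. It is positive semidefinite, and it satisfies $Ue_o=0$ and $\Delta U=I-e_o\mathbf 1^\top$. Hence, for $s>0$,
$$\mathbf 1\mathbf 1^\top+sU=(\Delta/s+e_oe_o^\top)^{-1}$$
is a Green matrix.

By Chen's theorem, the matrices with entries $(1+2U_{ij}/(\lambda n))^n$ are Green. They converge to $(e^{2U_{ij}/\lambda})_{ij}$. By the Schur product theorem, this limit dominates $\mathbf 1\mathbf 1^\top+2U/\lambda$ as a quadratic form, so it is positive definite. The inverses therefore converge, and the limit is Green. Finally,
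$$e^{-c(i,j)/\lambda}=e^{-c(i,o)/\lambda}\,e^{2U_{ij}/\lambda}\,e^{-c(j,o)/\lambda},$$
and positive diagonal scaling preserves Green matrices.

Item 1 now gives joint convexity for finitely supported measures on any resistance metric space. Such measures are dense for $W_c$, so Lemma 1 proves item 2.

$\bullet$ *Examples.* These are known [11], and we recall the arguments. On a tree, take the conductances to be the inverse edge lengths. This covers $|x-y|$ on $\mathbb R$.

For $0<p<1$ and continuous $f$, let
$$\mathcal E(f)=\iint\frac{(f(x)-f(y))^2}{|x-y|^{2+p}}\,dx\,dy.$$
The Garsia–Rodemich–Rumsey inequality [9] gives $(f(x)-f(y))^2\le C|x-y|^p\mathcal E(f)$. By translation and dilation,
$$\sup_{0<\mathcal E(f)<\infty}\frac{(f(x)-f(y))^2}{\mathcal E(f)}=C_p|x-y|^p$$
for some $C_p\in(0,\infty)$.

On a finite set $V\subset\mathbb R$, let $Q(\varphi)=\inf\{\mathcal E(f):f|_V=\varphi\}$. This quadratic form vanishes exactly on constants, and it satisfies $Q(|\varphi|)\le Q(\varphi)$. Taking $\varphi=e_i-e_j$ shows that its off-diagonal entries are nonpositive. So $C_pQ$ is the Laplacian of a connected graph on $V$, with effective resistance $|x-y|^p$. ∎

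### B.2 Proof of Proposition 1

Here $k=e^{-c/\lambda}$ with $\lambda\to0$, and we divide $S$ by $\lambda$. Write the Gibbs matrix as $K=I+P$. Since $P\to0$, the matrix $K$ is positive definite for small $\lambda$.

$\bullet$ *Item 1.* Let $\tau>0$ be the minimum of $c(x,y)+c(y,z)-c(x,z)$ over $y\notin\{x,z\}$. Consider a walk from $i$ to $j$ with $n$ steps, each between distinct points. Grouping the steps in pairs shows that its cost is at least $c(i,j)+\tau\lfloor n/2\rfloor$. For $i\ne j$, the Neumann series then gives
$$|(K^{-1})_{ij}+P_{ij}|\le P_{ij}\sum_{n\ge2}|\mathcal X|^{n-1}e^{-\tau\lfloor n/2\rfloor/\lambda}=o(P_{ij}).$$
Thus $K$ is Green for small $\lambda$, and Theorem 1 applies.

$\bullet$ *Item 2.* Suppose that $c(x_1,x_2)>c(x_1,y)+c(y,x_2)$. Put $k_i=k(x_i,y)$ and $\eta=k(x_1,x_2)$, so that $\eta=o(k_1k_2)$. Label the points so that $r=k_2/k_1\le1$, and let $\varepsilon=k_2\sqrt{r\eta}$. Then
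$$r\eta=o(\varepsilon),\qquad\varepsilon=o(k_2^2),\qquad k_2\le r,\qquad\eta=o(r).$$

Apply Lemma 2 twice, with $\zeta=\delta_y$ and $w=w_*$: first with $m_1=0$, and then with $m_1=r^2/2$. In both cases, $s_2^2\ge\frac12-o(1)$. In the first case, $w_*=0$. In the second, $s_1\sim r/\sqrt2$, and hence $w_*\le\frac12+o(1)$. The assumptions of the lemma hold for small $\lambda$, and both pairs satisfy
$$S\le\frac{3\varepsilon^2}{(k_2s_2)^2}=o(\varepsilon).$$

The average of the two pairs has the form in Lemma 3, with $\mu_i=\delta_{x_i}$, $m_1=r^2/4$ and $w\le\frac14+o(1)$. For this pair, $W(y)\in[\frac13,\frac12]$ and $\chi\le r\eta=o(\varepsilon)$. Its divergence is therefore at least $(\frac1{144}-o(1))\varepsilon$. This violates joint convexity. ∎

### B.3 Proof of Theorem 2

Let $\mu,\nu$ be positive probability vectors on points $x_1<\dots<x_n$. We first show that $S$ is nondecreasing in each gap $\ell=x_{e+1}-x_e$, when the weights and the other gaps are fixed.

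The optimal plan $\pi$ is unique, and the cost is affine in $\ell$. Hence $\partial_\ell\mathrm{OT}$ exists and equals the mass that $\pi$ sends across the gap, in either direction.

Keep the notation $K,L,a,b,m$ of Appendix B.1, and put $r=e^{-\ell}$. For a vector $z$, let
$$z^-=\sum_{j\le e}K_{ej}z_j,\qquad z^+=\sum_{j>e}K_{e+1,j}z_j.$$
Then $(Kz)_e=z^-+rz^+$ and $(Kz)_{e+1}=rz^-+z^+$. Therefore
$$(1-r^2)z^-=(Kz)_e-r(Kz)_{e+1},\qquad(1-r^2)z^+=(Kz)_{e+1}-r(Kz)_e.\tag{7}$$
We have $\pi_{ij}=u_iK_{ij}v_j$, where $Ku=b$ and $Kv=a$. The crossing mass is $r(u^-v^++u^+v^-)$. By (7), it equals $\mathcal C(\Gamma)$, where $\Gamma=\frac12(ab^\top+ba^\top)$ and
$$\mathcal C(\Gamma)=\frac{2r}{(1-r^2)^2}\Big[(1+r^2)\Gamma_{e,e+1}-r(\Gamma_{ee}+\Gamma_{e+1,e+1})\Big].$$
The same formula applies to the two self-transport problems. Thus $\partial_\ell S=\mathcal C(D)$, where $D=\Gamma-\bar\Gamma$ and
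$$\bar\Gamma_{ij}=\tfrac12\sqrt{\rho_i^L(\mu)\rho_j^L(\mu)}+\tfrac12\sqrt{\rho_i^L(\nu)\rho_j^L(\nu)}.$$

Let $\rho$ and $\bar\rho$ be the diagonals of $\Gamma$ and $\bar\Gamma$. By (3),
$$\sum_jL_{ij}\Gamma_{ij}=\sum_jL_{ij}\bar\Gamma_{ij}=m_i.\tag{8}$$
The arithmetic–geometric mean inequality gives $\Gamma_{ij}\ge\sqrt{\rho_i\rho_j}$, and Cauchy–Schwarz gives $\bar\Gamma_{ij}\le\sqrt{\bar\rho_i\bar\rho_j}$. Hence $F^L(\rho)\ge m\ge F^L(\bar\rho)$. By Lemma 4(a), $\rho\ge\bar\rho$.

Set $y=\sqrt{\rho-\bar\rho}$. Cauchy–Schwarz in $\mathbb R^3$ gives $\bar\Gamma_{ij}+y_iy_j\le\sqrt{\rho_i\rho_j}$. Consequently,
$$D_{ij}\ge y_iy_j,\qquad D_{ii}=y_i^2.\tag{9}$$

We claim that $Ly\ge0$. By (8) and (9),
$$0=\sum_jL_{ij}D_{ij}\le y_i(Ly)_i,$$
which settles the case $y_i>0$. If $y_i=0$, the same identity forces $D_{ij}=0$ whenever $L_{ij}<0$. For each such $j$,
$$\sqrt{\rho_i\rho_j}\le\Gamma_{ij}=\bar\Gamma_{ij}\le\sqrt{\bar\rho_i\bar\rho_j}.$$
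Hence $y_j=0$, and so $(Ly)_i=0$. This proves the claim.

Applying (7) to $z=Ly\ge0$ gives $y_e\ge ry_{e+1}$ and $y_{e+1}\ge ry_e$. Using (9), we conclude that
$$\partial_\ell S\ge\frac{2r}{(1-r^2)^2}(y_e-ry_{e+1})(y_{e+1}-ry_e)\ge0.$$

A nondecreasing 1-Lipschitz map preserves the order of the points and lengthens no gap, so it cannot increase $S$. Zero gaps and zero weights are covered by Lemma 1. Nonincreasing maps are covered by reflection.

Now let $T$ be random, and let $T_1,T_2,\dots$ be independent copies. Condition on these copies. For finitely supported $\mu,\nu$, Theorem 1 and the deterministic case give
$$S\Big(\frac1N\sum_{l\le N}(T_l)_\#\mu,\ \frac1N\sum_{l\le N}(T_l)_\#\nu\Big)\le S(\mu,\nu).$$
Almost surely, the two arguments converge in $W_1$ to $T\mu$ and $T\nu$. Lemma 1 gives the inequality for finitely supported measures. It extends to $\mathcal P_1(\mathbb R)$ by density, since $W_1(T\mu,T\mu')\le W_1(\mu,\mu')$. ∎

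### B.4 Proofs of Theorems 3 and 4

Work in $\mathbb R^n$ with $1\le p\le2$ and $\gamma=\mathcal N(0,\sigma^2I_n)$, where $\sigma>0$. If $p=2$, assume that $\sigma^2<3/16$. Put $x_1=-Re_1$ and $x_2=Re_1$. We use two configurations:

- if $p>1$, then $N=1$ and $\zeta=\delta_0$;
- if $p=1$, then $n\ge2$, $R\ge1$, $N=\lfloor\sqrt R\rfloor$, and $\zeta$ is uniform on $\{je_2:0\le j<N\}$.

In both cases, define
$$\mu_R=\tfrac15\delta_{x_1}+\tfrac45\delta_{x_2},\qquad\nu_{R,\varepsilon}=\mu_R+\varepsilon\big(\zeta-\tfrac13\delta_{x_1}-\tfrac23\delta_{x_2}\big).$$

**Lemma 5.** There are positive constants $c_0,C,\varepsilon_0,R_0,\kappa$, depending only on $p,n,\sigma$, with $\kappa=2$ if $p=1$ and $\kappa>2$ if $p>1$, such that the following holds. For $0<\varepsilon\le\varepsilon_0$,
$$S(\mu_R,\nu_{R,\varepsilon})\le C\varepsilon^2e^{2R^p}/N.\tag{10}$$
If moreover $R\ge R_0$, then
$$S(\mu_R*\gamma,\nu_{R,\varepsilon}*\gamma)\ge c_0\varepsilon-Ce^{-\kappa R^p}.\tag{11}$$

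*Proof.* $\bullet$ *Upper bound.* Apply Lemma 2 with $w=\frac13$. The equations $s_i^2+\eta s_1s_2=m_i$ give
$$m_i/2\le s_i\le1,\qquad s_1+s_2\ge1,\qquad|s_i-\sqrt{m_i}|\le C\eta.$$
The support of $\zeta$ is equidistant from $x_1$ and $x_2$. Hence $w_*=s_1/(s_1+s_2)$ and $|w_*-\frac13|\le C\eta$. The assumptions of Lemma 2 therefore hold for $\varepsilon\le\varepsilon_0$, and its first three terms are bounded by a constant.

In both configurations, $a_j\ge e^{-R^p-1/2}$ and $\sum_{j,l}k(y_j,y_l)\le3N$. Since $N\le e^{2R^p}$, we obtain (10).

$\bullet$ *Scaling measure of the Gaussian.* Let $\alpha=\alpha_\gamma$. By uniqueness, it is invariant under orthogonal maps. For every unit cube $Q$,
$$\gamma(Q)=\int_Qk\alpha\,d\alpha\ge e^{-n^{p/2}}\alpha(Q)^2.$$
Summing over a grid of cubes gives
$$\int e^{\|z\|^2/(8\sigma^2)}\,d\alpha(z)<\infty.\tag{12}$$
If $p=2$, direct substitution shows that $\alpha$ is a multiple of $\mathcal N(0,vI_n)$, where
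$$\frac1{2v}+\frac1{1+2v}=\frac1{2\sigma^2}.$$
The condition $\sigma^2<3/16$ is equivalent to $v<1/4$.

We apply Lemma 3 with $\mu_i=\delta_{x_i}*\gamma$, $\alpha_i=\delta_{x_i}*\alpha$, $w=\frac13$, and $\zeta*\gamma$ in place of $\zeta$. It remains to estimate $\chi$ and $g$.

$\bullet$ *Estimate of $\chi$.* For $p<2$, put $\vartheta=p(2R)^{p-1}$. Convexity gives $\|2Re_1+z\|^p\ge(2R)^p-\vartheta\|z\|$. Together with (12), this yields
$$\chi\le e^{-(2R)^p}\Big(\int e^{\vartheta\|z\|}\,d\alpha(z)\Big)^2\le C\exp\big(-(2R)^p+4\sigma^2\vartheta^2\big).$$
If $p=1$, then $\vartheta=1$ and $\chi\le Ce^{-2R}$. If $1<p<2$, then $\vartheta^2=o(R^p)$, so $\chi\le Ce^{-\kappa R^p}$ for any fixed $\kappa\in(2,2^p)$.

If $p=2$, a Gaussian integral gives $\langle\alpha_1,\alpha_2\rangle_k=e^{-4R^2/(1+4v)}$. We take $\kappa=4/(1+4v)>2$.

$\bullet$ *Estimate of $g$.* Put $r=A_1/A_2$, so that $W=r/(r+2)$. Reflection in $e_1^\perp$ preserves $\zeta*\gamma$ and replaces $r$ by $1/r$. Averaging over this reflection,
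$$g=\int\frac{(r-1)^2}{3(r+2)(2r+1)}\,d(\zeta*\gamma)\in\Big[0,\frac16\Big].$$
Consider the points $z$ with $1\le z_1\le2$ that lie within distance $3$ of the support of $\zeta$. Their $(\zeta*\gamma)$-measure is bounded below, independently of $R$. It is thus enough to show that $r(z)\le2/3$ at these points for large $R$.

For $p=2$, this follows from $r(z)=e^{-4Rz_1/(1+2v)}$. For $p<2$, the symmetry of $\alpha$ gives
$$A_1(z)=\int e^{-D_+^p}\,d\alpha(z'),\qquad A_2(z)=\int e^{-D_-^p}\,d\alpha(z'),$$
where
$$D_\pm^2=(R-z_1'\pm z_1)^2+\sum_{i\ge2}(z_i-z_i')^2.$$
For large $R$ and $\|z'\|\le R/2$, we have $1\le D_\pm\le2R$ and $D_+^2-D_-^2\ge2R$. Hence $D_+^p-D_-^p\ge\frac12$. Using (12) for the remaining $z'$,
$$A_1(z)\le e^{-1/2}A_2(z)+Ce^{-R^2/(32\sigma^2)},\qquad A_2(z)\ge C^{-1}e^{-(2R)^p}.$$
Since $p<2$, it follows that $r(z)\le2/3$ for large $R$. So $g$ is bounded below by a positive constant, and Lemma 3 gives (11). ∎

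**Proof of Theorem 3, item 2.** Take $\mu_R$ and $\nu_{R,\varepsilon}$ on the first coordinate axis of $\mathbb R^d$. Up to reflection, their projections in direction $\mathbf u$ are the one-dimensional measures $\mu_{tR}$ and $\nu_{tR,\varepsilon}$, where $t=|\langle\mathbf u,e_1\rangle|\le1$.

Use Lemma 5 with $n=1$. Choose $t_0\in(0,1)$ and $\kappa'$ such that $2<\kappa'<\kappa t_0^p$, and put $\varepsilon=e^{-\kappa'R^p}$. By (10),
$$G_0\mathrm{SKD}_{p,1}(\mu_R,\nu_{R,\varepsilon})\le\big(C\varepsilon^2e^{2R^p}\big)^q=o(\varepsilon^q)\qquad(R\to\infty).$$
By (11), for large $R$,
$$G_\sigma\mathrm{SKD}_{p,1}(\mu_R,\nu_{R,\varepsilon})\ge u_d(t\ge t_0)\,(c_0\varepsilon/2)^q.$$
Since $u_d(t\ge t_0)>0$, the claim follows. ∎

**Proof of Theorem 4.** Use the configuration with $p=1$ and $n=d$, and take $\varepsilon=\sqrt N\,e^{-2R}$. By (10), the divergence before smoothing is at most $C\varepsilon/\sqrt N$. By (11), the divergence after smoothing is at least $(c_0-C/\sqrt N)\varepsilon$. Let $R\to\infty$, so that $N\to\infty$. ∎

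**Proof of Theorem 3, item 3.** Let $p>2$ and $t>0$. Write a coupling of $\mathcal N_\sigma$ and $\delta_t*\mathcal N_\sigma$ as $(Z,t+Z')$, and put $D=Z'-Z$. Then $\mathbf ED=0$. Bernoulli's inequality gives
$$|t+D|^p=(t^2+2tD+D^2)^{p/2}\ge t^p+pt^{p-1}D+t^{p-2}D^2.$$
By the Gaussian rate–distortion bound, the mutual information of $Z$ and $Z'$ is at least $\frac12\log^+(\sigma^2/\mathbf ED^2)$. Minimizing over $\mathbf ED^2$, we obtain
$$S(\mathcal N_\sigma,\delta_t*\mathcal N_\sigma)\ge t^p+\psi(t),\qquad\psi(t)=\tfrac12\log^+(2\sigma^2t^{p-2})-\mathrm{OT}(\mathcal N_\sigma,\mathcal N_\sigma).$$
The function $\psi$ is bounded below and tends to $+\infty$. Before smoothing, $S(\delta_0,\delta_t)=t^p$.

By rotation invariance, take $x=Re_1$. Put $\omega=|\langle\mathbf u,e_1\rangle|$, which is positive almost surely. The tangent inequality for $|\cdot|^q$ gives
$$G_\sigma\mathrm{SKD}_{p,1}(\delta_0,\delta_x)-G_0\mathrm{SKD}_{p,1}(\delta_0,\delta_x)\ge qR^{p(q-1)}\int\omega^{p(q-1)}\psi(R\omega)\,du_d(\mathbf u).$$
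By Fatou's lemma, the integral tends to $+\infty$ as $R\to\infty$. This completes the proof of Theorem 3. ∎
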